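# A staircase of efficiency bounds for functional nonlinear mixed effects models with an unspecified random effect distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fine the spatial grid of a functional nonlinear mixed effects model must be before the Gaussian assumption on the random effect functions can be dropped. There are $n$ subjects, a fixed number of visits and $M$ equispaced grid points. The subject curves have an arbitrary law on a bounded $\alpha$-Hölder class and may depend on the covariates. The link is analytic and invertible on their range, and the errors are Gaussian white noise.

With known noise variance, the efficiency bound for the fixed effect at a grid point is a staircase in $M$. When $n^{1/\{2\alpha(K+1)\}}\ll M\ll n^{1/(2\alpha K)}$, it equals the random effect covariance plus the mean Bhattacharyya bound of order $K$, and we construct an estimator attaining it. The grid average of the fixed effect is root-$n$ estimable once $\log M\ge(1+\epsilon)\{\log n\log\log n/(4\alpha)\}^{1/2}$. This constant is sharp when there are as many distinct visits as random effects and the link has a non-injective complex continuation. With unknown noise variance, these results persist if visits outnumber random effects. If the two numbers are equal and the inverse link is not harmonic, the root-$n$ rate is attainable exactly when $M\gtrsim n^{1/(4\alpha)}$.

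**MSC2020 subject classifications:** 62G05, 62G20, 62C20, 62R10.

**Keywords and phrases:** Bhattacharyya bound, functional random effect, harmonic extension, minimax risk, phase transition.

## 1. Introduction

Longitudinal imaging studies record a curve, such as a diffusion profile along a fiber tract, at each of a few visits. To describe nonlinear growth in such data, Kong, Luo, Xie, Zhu and Zhu [10] studied the model
$$
y_{i,j}(s_m)=f(\phi_i(s_m),x_{i,j})+\varepsilon_{i,j}(s_m),\qquad \phi_i=\beta+b_i. \tag{1}
$$
Here $i\le n$ indexes subjects, $j\le k$ visits and $m\le M$ grid points. The link $f$ is known, $\beta=E\phi_i:[0,1]\to\mathbb R^p$ is the fixed effect function, and $b_i$ is a random effect function with covariance $\Sigma^b$. They take $b_i$ to be Gaussian, estimate each $\beta(s_m)$ by maximum likelihood at the root-$n$ rate, and then smooth.

With a nonlinear link, inference can be sensitive to the assumed law of the random effects [8]. Refining the grid does not help a fit that uses one grid point at a time. Yet neighboring points are informative about $\phi_i(s_m)$, and with infinitely many of them one could recover every $\phi_i$ and average. How many grid points are needed to replace the distributional assumption, and what precision does a given number allow?

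For the identity link, Cai and Yuan [6] found a single phase transition at $M\asymp n^{1/(2\alpha)}$, where $\alpha$ is the smoothness; see [1] for the supremum norm. For a nonlinear link, the obvious method is to smooth and invert each subject's curves. This leaves a remainder $h^2+(Mh)^{-1}$ at bandwidth $h$, as in Theorem 3.3 of [10], which is $o(n^{-1/2})$ only if $M\gg n^{3/4}$.

The closest work on removing such biases concerns finite-dimensional subject effects. Waterman and Lindsay [17] project scores off the Bhattacharyya basis [3], and this method is developed in [12, 4]. Beyhum, Dhaene, Pakel and Weidner [2] give an infinite-order bias correction for average effects. In those problems all observations on a subject share one effect. In (1), only one grid point sees $\phi_i(s_m)$, and its neighbors determine it no more closely than $M^{-\alpha}$. Each order of bias correction therefore has a first-order cost in variance.

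We obtain three results, which to our knowledge are new. First, we determine that cost exactly. The transition of [6] is the first in a sequence, located at $M\asymp n^{1/(2\alpha K)}$ for $K=1,2,\dots$, and the efficiency bounds between them are Bhattacharyya bounds. Second, we treat grids that grow more slowly than any power of $n$. For designs with $p$ distinct visits and the usual growth curve links, we find the minimax exponent when $M=(\log n)^A$ with $A>1$, and the sharp root-$n$ threshold for the grid average of $\beta$. Third, we show that one visit beyond $p$ removes the cost of not knowing the noise variance, because the inverse link then has a harmonic extension.

Several ingredients are classical. Unbiased estimation of polynomial approximations, and lower bounds by moment matching, go back to [9, 11, 5]. Imaginary noise is used in [15, 16], truncation across several resolutions in [13], and Gauss quadrature to hide a variance in [18].

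Section 2 describes the procedures, Section 3 states the results, and Section 4 gives examples. The proofs are in the Appendix.

## 2. Methodology

Write $x_i=(x_{i,1},\dots,x_{i,k})$, $y_i=(y_{i,1},\dots,y_{i,k})^\top$ and $F_x(z)=(f(z,x_1),\dots,f(z,x_k))^\top$. Let $s_m=m/M$, let $\sigma^2$ be the noise variance, and let $\mathcal X$ and $\Phi$ be the ranges of $x_i$ and $\phi_i(s)$. Our targets are $\beta(s_m)$ and $\bar\beta=M^{-1}\sum_{m=1}^M\beta(s_m)$.

### 2.1. Estimation procedure

The procedure has three steps. It uses an integer $K\ge0$, a number $\kappa\in(K,K+1]$ and a fixed $\tau\in(0,1/(4\alpha+2))$.

In the first step, we invert the link locally. An *inverse family* is a measurable, uniformly bounded collection of maps $g_{x,u}$, indexed by $x\in\mathcal X$ and $u\in\mathbb R^k$, with the following properties for some $\rho>0$. Each $g_{x,u}$ is holomorphic on the complex ball of radius $2\rho$ about $u$, is real at real points, and satisfies
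$$
g_{x,u}(F_x(z))=z\quad\text{whenever } z\in\Phi \text{ and } |F_x(z)-u|\le\rho. \tag{2}
$$
Lemma A.1 constructs such a family.

In the second step, we smooth each subject's data at several scales. Put $r=\lceil\alpha\rceil$, $\lambda=(1-\tau)\log_2M$ and $L=\lfloor(1-2\tau)\log_2M\rfloor$, and fix $i$ and $m$. For $1\le l\le L+1$, block $l$ consists of the grid points between $r2^{l-1}$ and $r2^l-1$ steps from $s_m$, on the side of the farther endpoint. These blocks exist for large $M$. Let $Y_0=y_i(s_m)$, and let $Y_l$ be the value at $s_m$ of the least squares polynomial of degree $r-1$ fitted to block $l$.

Given $(x_i,\phi_i)$, the $Y_l$ are independent Gaussian vectors with covariances $\sigma^2v_lI_k$, where the $v_l$ are known. We use $U=Y_{L+1}$ as a pilot. Take independent auxiliary variables $\zeta_l\sim N(0,v_lI_k)$ for $l\le L$, put $\zeta_{L+1}=0$, and define
$$
D_l=Y_l-Y_{l+1},\qquad \tilde D_l=D_l+\sqrt{-1}\,\sigma(\zeta_l-\zeta_{l+1}),\qquad 0\le l\le L .
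$$

In the third step, we expand the inverse about $U$ and retain the terms indexed by the words in
$$
\mathcal W=\Big\{(l_1,\dots,l_d):\ d\ge0,\ 0\le l_\nu\le L,\ \sum_{\nu=1}^d(1-l_\nu/\lambda)<\kappa\Big\}.
$$
With $E_\zeta$ denoting expectation over the auxiliary variables, set
$$
T_{i,m}=\sum_{(l_1,\dots,l_d)\in\mathcal W}\frac1{d!}\,E_\zeta\, g^{(d)}_{x_i,U}(U)[\tilde D_{l_1},\dots,\tilde D_{l_d}]. \tag{3}
$$
The estimators are $\hat\beta(s_m)=n^{-1}\sum_iT_{i,m}$ and $\hat{\bar\beta}=M^{-1}\sum_m\hat\beta(s_m)$.

A factor at level $l$ has mean of order at most $(2^l/M)^\alpha$ and noise of order $2^{-l/2}$. Thus $\mathcal W$ expands the nearly noiseless coarse levels to high order, and the finest level only to order $K$.

### 2.2. Inference procedure

Efficiency requires a particular inverse family. Let $p_{x,z}$ be the density of $N(F_x(z),\sigma^2I_k)$. Let $S_K$ be the vector of scores $\partial_z^\gamma p_{x,z}/p_{x,z}$ with $1\le|\gamma|\le K$, listing those of order one first. These are polynomials in $y$ whose leading terms $(\sigma^{-2}F_x'(z)^\top y)^\gamma$ are linearly independent when $F_x'(z)$ has rank $p$. Hence $\mathcal I_K=E(S_KS_K^\top)$ is invertible. Define
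$$
\psi_{K,x,z}=(I_p,0)\,\mathcal I_K^{-1}S_K,\qquad B_K(x,z)=\operatorname{cov}(\psi_{K,x,z})=(I_p,0)\,\mathcal I_K^{-1}(I_p,0)^\top,
$$
with $\psi_0=0$ and $B_0=0$. The matrix $B_K$ is the Bhattacharyya bound of order $K$, and $B_1$ is the Cramér–Rao bound.

The polynomial $G_{x,z}(w)=z+E\psi_{K,x,z}(w+\varepsilon)$, where $\varepsilon\sim N(0,\sigma^2I_k)$, has degree at most $K$. Since $E(\psi_KS_K^\top)=(I_p,0)$,
$$
G_{x,z}(F_x(z'))=z'+O(|z'-z|^{K+1}). \tag{4}
$$
Let $\hat z$ be a measurable minimizer of $|F_x(z)-u|$ over $\Phi$. For a small fixed $\rho'>0$, put
$$
g^*_{x,u}=G_{x,\hat z}+(\mathrm{id}-G_{x,\hat z}\circ F_x)\circ g_{x,u} \tag{5}
$$
if $|F_x(\hat z)-u|\le\rho'$, and $g^*_{x,u}=0$ otherwise. The *efficient estimator of order $K$* uses $g^*$ in (3), with $\kappa$ determined by
$$
M^{\alpha(K+1-\kappa)}=\min\{M^{\alpha/2},(M^{2\alpha(K+1)}/n)^{1/4}\}. \tag{6}
$$
Wald tests and confidence regions are formed from the sample covariance of $T_{1,m},\dots,T_{n,m}$.

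## 3. Asymptotic properties

Let $\|\phi\|_\alpha$ be the sum of $\sum_{1\le j<r}\|\phi^{(j)}\|_\infty$ and the Hölder constant of order $\alpha-r+1$ of $\phi^{(r-1)}$.

**Assumption 3.1.** The pairs $(x_i,\phi_i)$ are independent with a common law $P\in\mathcal P$. The class $\mathcal P$ consists of all laws under which $x_i\in\mathcal X$, $\phi_i$ takes values in $\Phi$, and $\|\phi_i\|_\alpha\le H$. Here $\alpha,H>0$, $\mathcal X$ is compact, and $\Phi\subset\mathbb R^p$ is compact and convex with nonempty interior.

**Assumption 3.2.** The errors are independent $N(0,\sigma^2)$ variables, independent of the $(x_i,\phi_i)$. Except in Theorem 3.3, $\sigma>0$ is known.

**Assumption 3.3.** The map $(x,z)\mapsto F_x(z)$ is real analytic near $\mathcal X\times\Phi$. For each $x\in\mathcal X$, $F_x$ is injective on $\Phi$, with Jacobian of rank $p$.

**Assumption 3.4.** For some $x\in\mathcal X$, the set $F_x(\Phi)$ lies in a $p$-dimensional affine subspace, and $F_x$ extends to a non-injective holomorphic map on a connected open set $\Omega\subset\mathbb C^p$ containing $\Phi$.

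**Remark 3.1.** Assumption 3.1 confines the curves to a region where the link is invertible, and it allows $b_i$ to depend on $x_i$. If the design varies and is known to be independent of $b_i$, our upper bounds remain valid but need not be sharp. No additional smoothness of $\beta$ is assumed. Assumption 3.4 is used only for the lower bounds in Theorem 3.2 and Corollary 3.1. Its first part holds when there are exactly $p$ distinct visits, possibly repeated.

Fix $s\in(0,1]$, put $m=\lceil Ms\rceil$, and let $M$ depend on $n$. Define the minimax risks
$$
R_n=\inf_{\tilde\beta}\sup_{P\in\mathcal P}E|\tilde\beta-\beta(s_m)|^2,\qquad \bar R_n=\inf_{\tilde\beta}\sup_{P\in\mathcal P}E|\tilde\beta-\bar\beta|^2,
$$
and the matrices
$$
\Sigma_K(P)=\Sigma^b(s,s)+E\,B_K(x_i,\phi_i(s)).
$$
Call $P_0\in\mathcal P$ *interior* if, for some $\epsilon>0$, almost surely $\|\phi_i\|_\alpha\le H-\epsilon$ and $\phi_i$ stays at distance at least $\epsilon$ from the boundary of $\Phi$.

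**Theorem 3.1.** *Let Assumptions 3.1–3.3 hold, and fix an integer $K\ge0$.*

*(i) If $n/M^{2\alpha(K+1)}\to0$, the efficient estimator of order $K$ satisfies*
$$
n^{1/2}\{\hat\beta(s_m)-\beta(s_m)\}\Rightarrow N(0,\Sigma_K(P)).
$$
*The second moment matrix of the left side converges to $\Sigma_K(P)$ uniformly over $\mathcal P$. The sample covariance of the $T_{i,m}$ is consistent for $\Sigma_K(P)$.*

*(ii) If $n/M^{2\alpha K}\to\infty$, then for every interior $P_0$, $e\in\mathbb R^p$ and $\delta>0$,*
$$
\liminf_{n\to\infty}\ \inf_{\tilde\beta}\ \sup_{P\in\mathcal P:\ d_{TV}(P,P_0)\le\delta} nE\big[e^\top\{\tilde\beta-\beta(s_m)\}\big]^2\ \ge\ e^\top\Sigma_K(P_0)e .
$$

*(iii) Suppose that, for some $x\in\mathcal X$, no entire map $G$ satisfies $G\circ F_x=\mathrm{id}$ on $\Phi$. Then $R_n=O(1/n)$ if and only if $\log n=O(\log M)$.*

**Remark 3.2.** Since $\Sigma_K$ is continuous in total variation, it is the local asymptotic minimax covariance throughout the range $M^{2\alpha K}\ll n\ll M^{2\alpha(K+1)}$. For a linear link, $B_K=B_1$ for all $K\ge1$, so only one step is visible. Under the condition in (iii), $B_K(x,z)$ is unbounded in $K$, so there are infinitely many steps.

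We next allow the order to grow. Let $K(N)$ be the largest integer $K\ge0$ with $K!\,M^{2\alpha K}\le N$.

**Theorem 3.2.** *Let Assumptions 3.1–3.3 hold, and fix $\eta>0$. Let $(R,N)$ be either $(R_n,n)$ or $(\bar R_n,nM)$, and put $K=K(N)$. There are constants $c,C>0$, independent of $n$ and $M$, such that the following hold for large $n$.*

*(i) If $M\ge(\log n)^{1+\eta}$, then $R\le C\{n^{-1}+C^KK!/N\}$.*

*(ii) Under Assumption 3.4, $R\ge c\{n^{-1}+c^KK!/N\}$ for every $M$.*

**Corollary 3.1.** *Let Assumptions 3.1–3.3 hold, and put*
$$
\Lambda_n=\Big(\frac{\log n\,\log\log n}{4\alpha}\Big)^{1/2}.
$$

*(i) If $\liminf(\log M)/\Lambda_n>1$, then $\bar R_n=O(1/n)$. With the family of Lemma A.1, $K=K(nM)$ and $\kappa=K+1$, we also have $n^{1/2}(\hat{\bar\beta}-\bar\beta)\Rightarrow N(0,\iint\Sigma^b)$.*

*(ii) Under Assumption 3.4, if $\limsup(\log M)/\Lambda_n<1$, then $n\bar R_n\to\infty$.*

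*(iii) Under Assumption 3.4, if $\log M/\log\log n\to A\in(1,\infty)$, then both $R_n$ and $\bar R_n$ equal $n^{-2\alpha A/(2\alpha A+1)+o(1)}$.*

**Remark 3.3.** Above the threshold, $\hat{\bar\beta}$ has the same limit law as the estimator that observes every $\phi_i$ exactly. The lower bounds for $\bar R_n$ use only laws with constant $\beta$, so no smoothness assumption on $\beta$ can remove them. We do not determine the threshold for designs outside Assumption 3.4, or the risk when $M\le(\log n)^{1+o(1)}$.

Finally, let $\sigma$ be unknown in a fixed interval $[\underline\sigma,\overline\sigma]$ with $0<\underline\sigma<\overline\sigma$. The risks now include a supremum over $\sigma$.

**Theorem 3.3.** *Let Assumptions 3.1–3.3 hold, with $\sigma$ unknown.*

*(i) If $k>p$, then Theorems 3.1 and 3.2 and Corollary 3.1 remain true, for versions of the estimators that do not use $\sigma$.*

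*(ii) Suppose that $k=p$ and that, for some $x\in\mathcal X$, a component of $F_x^{-1}$ is not harmonic. If $M\ge n^{\epsilon}$ for a fixed $\epsilon>0$, then*
$$
R_n\asymp\bar R_n\asymp n^{-1}+M^{-4\alpha}.
$$
*For arbitrary $M$, each risk is $O(1/n)$ if and only if $n=O(M^{4\alpha})$.*

## 4. Examples

### 4.1. Single-index links

When $k=p$, (4) shows that $G_{x,z}$ is a Taylor polynomial of $g=F_x^{-1}$. Orthogonality of the Hermite polynomials then gives
$$
B_K(x,z)=\sum_{1\le|\gamma|\le K}\frac{\sigma^{2|\gamma|}}{\gamma!}\,\partial^\gamma g\,(\partial^\gamma g)^\top,
$$
with the derivatives evaluated at $F_x(z)$. For one visit and the link $e^z$,
$$
B_K(z)=\sum_{j=1}^K\frac{(j-1)!}{j}\,(\sigma e^{-z})^{2j}.
$$
Every step is positive. The early steps are small at a high signal-to-noise ratio, but the series always diverges.

The three simulation models of [10] have the form $f(z,x)=f_0(x^\top z)$ with $f_0$ entire and not affine. Such an $f_0$ is not injective on $\mathbb C$. With $k=p$ linearly independent covariate vectors, Assumptions 3.3 and 3.4 therefore hold on any $\Phi$ where $f_0'(x_j^\top z)\ne0$ for all $j$. They also hold for the logistic link, which has an imaginary period.

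### 4.2. The Gompertz link

The data analysis in [10] uses a Gompertz curve with random asymptote and delay. Treating its other parameters as known constants gives $F_x(z)_j=z_1\exp(-z_2c_j+c_j')$. Assumption 3.3 holds when $z_1>0$ on $\Phi$ and two of the $c_j$ differ. Since $F_x(0,z_2)=0$ for all $z_2$, Theorem 3.1(iii) applies for every $k\ge2$, and Assumption 3.4 holds for $k=2$. For $k=2$, the inverse is not harmonic, because $z_2$ is a nonconstant affine function of $\log u_1-\log u_2$.

Take $\alpha=2$ and let $\sigma$ be unknown. With two visits, root-$n$ estimation requires $M\gtrsim n^{1/8}$. With three visits, any power of $n$ suffices, and the efficiency bound can change only at $M\asymp n^{1/4},n^{1/8},n^{1/12},\dots$. These statements are asymptotic, and we have not studied finite-sample performance.

## Appendix

The constants $c,C$ may change from line to line. They do not depend on $n$, $M$ or $P$, and depend on $K$ only where $K$ is fixed. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable and $\mathrm{He}_j$ for the monic Hermite polynomials.

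We use the following form of the van Trees inequality [7]. If a smooth family indexed by $|t|\le t_0$ has Fisher information at most $I$, and $|\theta'(t)|\ge d_0>0$ throughout, then every estimator satisfies
$$
\sup_tE_t\{\tilde\theta-\theta(t)\}^2\ge d_0^2/(I+\pi^2/t_0^2). \tag{7}
$$

Fix a smooth $\omega\ge0$ supported in $(-1,1)$ with $\sum_{j\in\mathbb Z}\omega(t-j)=1$. Put $\omega_j(t)=\omega(Mt-j)$, so that $\omega_j(s_m)=1\{j=m\}$. For any vectors $h_j$,
$$
\Big\|\sum_{j=0}^Mh_j\omega_j\Big\|_\alpha\le CM^\alpha\max_j|h_j|. \tag{8}
$$

### A.1. Proofs of supporting lemmas

**Lemma A.1.** *Under Assumption 3.3 there is an inverse family such that the tensors $A_d(u)=g_{x,u}^{(d)}(u)/d!$ are smooth in $u$ and $|A_d|+|\partial_uA_d|\le C^{d+1}$. If $k>p$, every $g_{x,u}$ can be taken harmonic. The same holds when the right side of (2) is replaced by any analytic function $h(x,z)$.*

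*Proof.* Fix $(x_0,z_0)$, and complete the columns of $F_{x_0}'(z_0)$ to a basis with vectors $e_1,\dots,e_{k-p}$. The relation $w=F_x(z)+\sum_jt_je_j$ defines analytic coordinates $(x,z,t)$ near $(x_0,F_{x_0}(z_0))$.

If $k=p$, put $g(x,w)=h(x,z)$. If $k>p$, solve $\sum_j\partial^2g/\partial w_j^2=0$ with $g=h(x,z)$ and $\partial g/\partial t_1=0$ on $\{t_1=0\}$. In the new coordinates the coefficient of $\partial^2/\partial t_1^2$ is $|\nabla_wt_1|^2>0$, so the Cauchy–Kovalevskaya theorem gives a local analytic solution.

By injectivity and compactness, there is a neighborhood $O$ of $(x_0,F_{x_0}(z_0))$ such that $g(x,F_x(z))=h(x,z)$ for all $(x,z)\in\mathcal X\times\Phi$ with $(x,F_x(z))\in O$. Cover the compact set $\{(x,F_x(z))\}$ by finitely many such neighborhoods $O_a$, with solutions $g_a$. Choose smooth $\chi_a$, compactly supported in $O_a$, whose sum is one near that set. Then
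$$
g_{x,u}=\sum_a\chi_a(x,u)\,g_a(x,\cdot)
$$
has the required properties for small $\rho$, by Cauchy's estimates. ∎

In the next two lemmas, expectations are conditional on $(x_i,\phi_i)$, and the bounds are uniform in these variables and in $m$. Write $z=\phi_i(s_m)$, $X=F_{x_i}(z)$, $T=T_{i,m}$ and $J=\lceil(K+1)/\tau\rceil$. Define the envelope
$$
\mathcal E=\sum_{(l_1,\dots,l_d)\in\mathcal W}E_\zeta\prod_{\nu=1}^d\big(|D_{l_\nu}|+|\zeta_{l_\nu}-\zeta_{l_\nu+1}|\big).
$$

**Lemma A.2.** *Let Assumptions 3.1–3.3 hold. Suppose that $M$ is large and $J\le M^{1-(4\alpha+2)\tau}$. For any inverse family,*

*(i) $|ET-z|\le C^{K+1}M^{-\alpha\kappa}$;*

*(ii) $\|T\|_4^2+\|\mathcal E\|_4^2\le C^{K+1}K!$.*

*For the family of Lemma A.1, moreover,*

*(iii) $\operatorname{tr}\operatorname{cov}(M^{-1}\sum_mT_{i,m})\le C^{K+1}K!\,(\log M)^2/M$.*

*The same statements hold with $h(x_i,z)$ in place of $z$.*

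*Proof.* Put $a_l=(2^l/M)^\alpha$ and $w_l=1-l/\lambda$. For $l\le L$, the definitions give
$$
w_l\ge\tau,\qquad a_l\le M^{-\alpha w_l}2^{-\alpha\tau l},\qquad a_L\le M^{-2\alpha\tau}. \tag{9}
$$
In particular, words in $\mathcal W$ have length less than $J$, and deleting letters from a word in $\mathcal W$ gives another word in $\mathcal W$. Cauchy's estimates and polarization give $|A_d|\le C^{d+1}$ for any inverse family.

The normalized Gram matrices of the block regressions are positive definite and have a positive definite limit. The weights defining $Y_l$ are therefore $O(2^{-l})$. They reproduce polynomials of degree $r-1$, and $\|F_{x_i}\circ\phi_i\|_\alpha\le C$. Hence
$$
|EY_l-X|\le Ca_l,\qquad v_l\le C2^{-l}.
$$
The hypothesis on $J$ implies $J2^{-L}\le Ca_L^2$, so $\|U-X\|_J\le Ca_L$.

(i) Let $\delta_l=E(D_l\mid U)$. Then $\sum_l\delta_l=X-U$ and $\|\delta_l\|_J\le Ca_l$. Given $U$, the vectors $Y_l-EY_l+\sqrt{-1}\,\sigma\zeta_l$, $l\le L$, are independent circular complex Gaussian vectors. Every nonconstant monomial in their coordinates has mean zero. Therefore
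$$
E(T\mid U)=\sum_{\mathcal W}A_d(U)[\delta_{l_1},\dots,\delta_{l_d}].
$$
The same sum over all words of length less than $J$ is the Taylor polynomial of $g_{x_i,U}$ of degree $J-1$, evaluated at $X$. It differs from $z$ by at most $C^J|X-U|^J$. If $|X-U|\le\rho$, this follows from (2) and Cauchy's estimates. Otherwise it follows by bounding $z$ and each Taylor term separately. The expected difference is at most $C^Ja_L^J\le C^JM^{-\alpha\kappa}$.

An omitted word has $\sum_\nu w_{l_\nu}\ge\kappa$. By Hölder's inequality and (9), the omitted words of length less than $J$ contribute at most
$$
M^{-\alpha\kappa}\sum_{d<J}C^{d+1}\Big(\sum_{l\ge0}2^{-\alpha\tau l}\Big)^d\le C^JM^{-\alpha\kappa}.
$$
Since $J\le C(K+1)$, this proves (i).

(ii) By Hölder's inequality, a term of $\mathcal E$ has $L^4$ norm at most
$$
C^d\prod_{\nu=1}^d\{a_{l_\nu}+(J2^{-l_\nu})^{1/2}\}.
$$
Expand this product, and let $c_1=\tau\min(\alpha,1/2)$. Each factor $a_l$ is at most $2^{-c_1l}$.

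The other factors are indexed by a word in $\mathcal W$, say of length $d'$ and with letter sum $\ell$. Then $\ell\ge(d'-K-1)_+\lambda$. Since $2^{(1-\tau)\lambda}\ge M^{1-2\tau}\ge J$, their product satisfies
$$
J^{d'/2}2^{-\ell/2}\le J^{\{d'-(d'-K-1)_+\}/2}\,2^{-\tau\ell/2}\le J^{(K+1)/2}2^{-c_1\ell}.
$$
Each term of $\mathcal E$ thus has $L^4$ norm at most
$$
C^JJ^{(K+1)/2}\,2^{-c_1(l_1+\dots+l_d)}. \tag{10}
$$
Summing over words gives $\|\mathcal E\|_4\le C^JJ^{(K+1)/2}$. Now use $|T|\le C^J\mathcal E$ and $J^{K+1}\le C^{K+1}K!$.

(iii) Regard $T$ as a function of the $L+2$ arguments $D_0,\dots,D_L,U$. Differentiation in $U$ replaces $A_d$ by $\partial_uA_d$. Differentiation in $D_l$ deletes one letter, and each shorter word arises at most $J$ times. Every partial derivative is therefore bounded by $C^J\mathcal E$.

For each $l$, the matrix mapping the data to the values of $Y_l$ at all $M$ grid points has bounded absolute row and column sums. Its operator norm is thus bounded. By the chain rule, the gradient with respect to the subject's data satisfies
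$$
E\Big|\nabla M^{-1}\sum_mT_{i,m}\Big|^2\le M^{-2}(L+2)^2\,M\,C^{K+1}K!.
$$
The Gaussian Poincaré inequality, $\operatorname{var}(V)\le\sigma^2E|\nabla V|^2$, gives (iii). The proof for $h$ is identical. ∎

**Lemma A.3.** *Let Assumptions 3.1–3.3 hold, and fix $K$. For small $\rho'$, (5) is an inverse family. If it is used in (3) and $(K+1-\kappa)\log M\to\infty$, then $\|T-z-\psi_{K,x_i,z}(Y_0)\|_2\to0$.*

*Proof.* The coefficients of $G_{x,z}$ are continuous on $\mathcal X\times\Phi$. If $|F_x(\hat z)-u|\le\rho'$, then $g_{x,u}$ maps the complex ball of radius $2\rho'$ about $u$ to within $C\rho'$ of $\hat z$. For small $\rho'$, (5) is therefore holomorphic and bounded there, and substitution verifies (2). By (4), $g^*_{x,u}$ and $G_{x,\hat z}$ have the same derivatives through order $K$ at $F_x(\hat z)$.

A word in $\mathcal W$ of length greater than $K$ has letter sum greater than $(K+1-\kappa)\lambda$, which tends to infinity. By (10), these words contribute $o(1)$ in $L^4$.

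Every word of length at most $K$ belongs to $\mathcal W$. These words sum to $E_\zeta\Pi_U(Y_0+\sqrt{-1}\,\sigma\zeta_0)$, where $\Pi_U$ is the Taylor polynomial of degree $K$ of $g^*_{x_i,U}$ at $U$. In probability, $U-X\to0$, and hence $\hat z-z\to0$ by compactness and injectivity. The coefficients of $\Pi_U-G_{x_i,z}$ therefore tend to zero. Imaginary Gaussian noise undoes Gaussian convolution of polynomials, so
$$
E_\zeta G_{x_i,z}(Y_0+\sqrt{-1}\,\sigma\zeta_0)=z+\psi_{K,x_i,z}(Y_0).
$$
This gives convergence in probability, and Lemma A.2(ii) upgrades it to $L^2$. ∎

Under Assumption 3.4, a rigid change of response coordinates makes the last $k-p$ components of $F_x$ vanish. We discard them, and write $F$ for the remaining map and $g=F^{-1}$. Fix a closed cube $\mathcal C\subset F(\operatorname{int}\Phi)$ of side at most one. Let $\Delta_h^K$ denote the $K$th forward difference with step $h$.

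**Lemma A.4.** *Under Assumptions 3.3 and 3.4 there is $c>0$ with the following property. For every $K\ge1$ and $a\in(0,1]$, some component $g_*$ of $g$ has a difference in a coordinate direction, with all nodes in $\mathcal C$, such that*
$$
0<h\le a/K,\qquad |\Delta_h^Kg_*(u)|\ge(ca)^K .
$$

*Proof.* Consider the error of best uniform approximation by polynomials of degree less than $K$. Let $e_K$ be its maximum over the components of $g$ and the axis-parallel chords of $\mathcal C$. We first show that $e_K\ge c^K$.

Otherwise, since $e_K$ is nonincreasing, $e_K^{1/K}\to0$ along a subsequence. Let $\Pi_K$ be the tensor product interpolant of $g$ at $K$ Chebyshev nodes in each coordinate. Each univariate interpolation operator has norm at most $K$, so
$$
\sup_{\mathcal C}|\Pi_K-g|\le CK^pe_K.
$$
Along the subsequence, Bernstein's growth inequality for polynomials shows that $H_K=\Pi_K\circ F-\mathrm{id}$ is bounded by $C_V^K$ on each compact $V\subset\Omega$. On a real ball $B\subset g(\mathcal C)$, we have $\sup_B|H_K|^{1/K}\to0$.

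By the two-constants theorem, for each $z\in\Omega$ there are $\theta\in(0,1)$ and a compact $V\subset\Omega$ such that
$$
|H(z)|\le(\sup\nolimits_B|H|)^\theta(\sup\nolimits_V|H|)^{1-\theta}
$$
for every holomorphic function $H$. Hence $\Pi_K(F(z))\to z$ throughout $\Omega$. This makes $F$ injective, a contradiction.

Whitney's inequality, with Sendov's constant [14], bounds the best approximation error on an interval by six times the largest absolute $K$th difference in that interval. Some difference with step $h_0\le1/K$ is therefore at least $e_K/6$ in absolute value. With $Q=\lceil1/a\rceil\le2/a$, it is a sum of $Q^K$ differences with step $h_0/Q$. One of these has the required size. ∎

### A.2. Proof of Theorem 3.1

*Proof of (i).* By (6), $nM^{-2\alpha\kappa}\to0$ and $(K+1-\kappa)\log M\to\infty$. Lemmas A.2 and A.3 give
$$
T_{i,m}=\phi_i(s_m)+\psi_i+\varrho_i,\qquad \psi_i=\psi_{K,x_i,\phi_i(s_m)}(y_i(s_m)),
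$$
where $|E\varrho_i|=o(n^{-1/2})$ and $E|\varrho_i|^2=o(1)$ uniformly over $\mathcal P$. Thus $n^{-1/2}\sum_i\varrho_i\to0$ in $L^2$.

Since $E(\psi_i\mid x_i,\phi_i)=0$ and the curves are equicontinuous, the covariance of $\phi_i(s_m)+\psi_i$ tends uniformly to $\Sigma_K(P)$. Its fourth moments are bounded. Lyapunov's theorem and the law of large numbers complete the proof. ∎

*Proof of (ii).* Choose $a\to0$ with $a\le c_0M^{-\alpha}$ and $na^{2K}\to\infty$, where $c_0$ is small. Let $(c_\gamma(x,z))_\gamma=\mathcal I_K^{-1}(I_p,0)^\top e$. Define a signed measure $\nu_{x,z}$ on $\{0,\dots,K\}^p$ by
$$
\int h(z+av)\,\nu_{x,z}(dv)=\sum_{1\le|\gamma|\le K}c_\gamma(x,z)\,a^{-|\gamma|}\Delta_a^\gamma h(z),
$$
where $\Delta_a^\gamma$ is the mixed forward difference. For $K=0$ this is the zero measure. It has mass zero and total variation $O(a^{-K})$, and $\int av\,d\nu_{x,z}=B_K(x,z)e$.

Let $\pi_0$ be a fixed probability measure with full support on $\{0,\dots,K\}^p$ and mass at least $1-\delta/2$ at zero. For fixed $A$ and $|t|\le An^{-1/2}$, define $P_t$ as follows.

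- Draw $(x,\phi^0)$ with density $1+te^\top\{\phi^0(s_m)-\beta_{P_0}(s_m)\}$ relative to $P_0$, and put $z=\phi^0(s_m)$.
- Draw $v$ from $\pi_0+t\nu_{x,z}$, and set $\phi=\phi^0+av\,\omega_m$.

Since $|t|a^{-K}\to0$, these are probability laws within distance $\delta$ of $P_0$ for large $n$. They belong to $\mathcal P$ by (8). With $V=e^\top\Sigma_K(P_0)e$, the target $\theta(t)=e^\top\beta_{P_t}(s_m)$ satisfies $\theta'(t)=V+o(1)$ uniformly.

Reveal $(x,\phi^0)$ to the statistician, which can only reduce the risk. Its Fisher information is $e^\top\Sigma^b(s,s)e+o(1)$. Given these variables, only the response at $s_m$ has a law depending on $t$. Its density is $q_t=\int p_{x,z+av}\,d(\pi_0+t\nu_{x,z})$. Taylor's formula gives, uniformly,
$$
\frac{\partial_tq_t}{p_{x,z}}(y)=e^\top\psi_{K,x,z}(y)+O(a)\exp(C|y|),\qquad \frac{q_t}{p_{x,z}}(y)=\exp\{O(a)(1+|y|)\}.
$$
The conditional information is thus $e^\top B_K(x,z)e+o(1)$. The total information per subject is $V+o(1)$.

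We may assume $V>0$. By (7), the limit inferior in (ii) is at least $V^2/(V+\pi^2/A^2)$. Let $A\to\infty$. ∎

*Proof of (iii).* If $\log n=O(\log M)$, apply (i) with a sufficiently large fixed $K$.

Otherwise $\log M=o(\log n)$ along a subsequence, and there (ii) applies to every $K$. Let $P_0$ be concentrated at the given $x$ and a constant curve $z\in\operatorname{int}\Phi$. It suffices to show that $B_K(x,z)$ is unbounded.

For $K'>K$, $\psi_K$ is the projection of $\psi_{K'}$ on the span of $S_K$, since both have the same inner products with $S_K$. If $B_K$ were bounded, $\psi_K$ would therefore converge in $L^2(p_{x,z})$ to some $\psi$. By the Cauchy–Schwarz inequality, the Gaussian convolution $G(w)=z+E\psi(w+\varepsilon)$ extends to an entire map. All Taylor coefficients of $G\circ F_x-\mathrm{id}$ vanish at $z$, so $G\circ F_x=\mathrm{id}$ on $\Phi$. This contradicts the hypothesis. ∎

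### A.3. Proofs of Theorem 3.2 and Corollary 3.1

*Proof of Theorem 3.2(i).* Use the family of Lemma A.1, with $\kappa=K+1$ and $(4\alpha+2)\tau<\eta/(1+\eta)$. We have
$$
K\le\frac{\log(nM)}{2\alpha\log M}\le CM^{1/(1+\eta)},
$$
so Lemma A.2 applies for large $n$. Maximality of $K$ gives $M^{-2\alpha(K+1)}<(K+1)!/N$. The bound on $R_n$ follows from Lemma A.2(i) and (ii).

For the grid average, Lemma A.2(i) and (iii) give
$$
E\Big|\hat{\bar\beta}-\frac1{nM}\sum_{i,m}\phi_i(s_m)\Big|^2\le\frac{C^{K+1}K!\,(\log M)^2}{nM}. \tag{11}
$$
The average of the $\phi_i(s_m)$ has mean $\bar\beta$ and variance $O(1/n)$. If $\log M\le2^K$, the logarithm in (11) is absorbed into $C^K$. Otherwise $K<\log_2\log M$, and (11) is $O(1/n)$. ∎

*Proof of Theorem 3.2(ii).* The bound $c/n$ follows from (7), applied to mixtures of two constant curves. It covers $K=0$, so suppose $K\ge1$.

Apply Lemma A.4 with $a=c_0M^{-\alpha}$. For $|t|\le1$, let $\pi_t$ put mass $2^{-K}\binom Kj\{1+(-1)^jt\}$ on the $j$th node of the resulting difference, $0\le j\le K$. Then $\theta(t)=\int g_*\,d\pi_t$ satisfies $|\theta'(t)|\ge(ca)^K$.

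We bound the information in one observation from $\pi_t*N(0,\sigma^2I_p)$. Only one coordinate is informative. Let $q_t$ be its density, and let $\varphi$ be the $N(0,\sigma^2)$ density. A $K$th difference is $h^K$ times an average of $K$th derivatives. Hence $\partial_tq_t(y)$ is $\pm(h/2)^K$ times an average of $\varphi^{(K)}(y-v)$, with $v$ between the extreme nodes. For each such $v$,
$$
q_t(y)\ge\varphi(y-v)\exp\{-C(1+|y-v|)\}.
$$
Let $Z\sim N(0,1)$. By Jensen's inequality and the hypercontractive bound $\|\mathrm{He}_K(Z)\|_4^2\le3^KK!$,
$$
\int\frac{(\partial_tq_t)^2}{q_t}\le(Ch)^{2K}E\{\mathrm{He}_K(Z)^2e^{C|Z|}\}\le(Ch)^{2K}K!\le\frac{(Ca)^{2K}}{K!}.
$$

Give every subject the design $x$ of Assumption 3.4. Let $z_0=g(u)$, and draw independent $V_{i,j}\sim\pi_t$. For $R_n$, put
$$
\phi_i=z_0+\{g(V_{i,m})-z_0\}\omega_m.
$$
For $\bar R_n$, put $\phi_i=\sum_{j=0}^Mg(V_{i,j})\omega_j$, whose mean is constant in $s$. Since $|g(V_{i,j})-z_0|\le Ca$, both laws belong to $\mathcal P$ for small $c_0$, by (8) and convexity.

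In each case $\theta(t)$ is a component of the target, and there are $N$ independent informative observations. By (7),
$$
R\ge\frac{(ca)^{2K}}{N(Ca)^{2K}/K!+\pi^2}\ge c^K\min\{K!/N,\ M^{-2\alpha K}\}=c^KK!/N. \qquad∎
$$

*Proof of Corollary 3.1.* If $K'\sim\log n/(2\alpha\theta\Lambda_n)$ for a fixed $\theta>0$, then $\log K'\sim\frac12\log\log n$. For every fixed $C>0$ it follows that
$$
\log(C^{K'}K'!)\sim\Lambda_n/\theta. \tag{12}
$$

In (i), eventually $\log M\ge\theta\Lambda_n$ for some $\theta>1$. Then $K(nM)\le\log(nM)/(2\alpha\log M)$ is bounded by such a sequence $K'$. By (12), the right side of (11) is $o(1/n)$. The central limit theorem for the grid averages of the $\phi_i$ gives the claim.

In (ii), choose $\theta$ with $\limsup(\log M)/\Lambda_n<\theta<1$. Then $K'!\,M^{2\alpha K'}\le n$ eventually, so $K=K(nM)\ge K'$. Since $c^KK!$ is increasing for large $K$, (12) gives $c^KK!/M\to\infty$.

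In (iii), both choices of $N$ satisfy $\log N\sim\log n$. The definition of $K$ gives $\log K\sim\log\log n$ and $(1+2\alpha A)K\log K\sim\log n$. Thus $C^{\pm K}K!=n^{1/(1+2\alpha A)+o(1)}$, and Theorem 3.2 applies. ∎

### A.4. Proof of Theorem 3.3

We first bound the effect of estimating $\sigma$ when $K$ is fixed. All estimates $\hat\sigma^2$ are truncated to $[\underline\sigma^2,\overline\sigma^2]$. The coefficients of $G_{x,z}$ are smooth in $\sigma$. Differentiating (3) therefore shows that $T_{i,m}$ is Lipschitz in the working value of $\sigma$, with constant $C\mathcal E_i$.

The envelopes $\mathcal E_i$ are independent with bounded fourth moments. Their average is thus within $O(n^{-1/2})$ of its mean in $L^4$. Replacing $\sigma$ by $\hat\sigma$ consequently changes $\hat\beta(s_m)$, in $L^2$ norm, by at most
$$
C\|\hat\sigma-\sigma\|_2+Cn^{-1/2}\|\hat\sigma-\sigma\|_4. \tag{13}
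$$

*Proof of (i).* The lower bounds persist when $\sigma$ is unknown. For the upper bounds, use the harmonic family of Lemma A.1, whose tensors $A_d$ are trace-free. All covariances between the vectors $\zeta_l-\zeta_{l+1}$ are multiples of $I_k$. By the Gaussian pairing formula, every term of (3) that contains an auxiliary variable has zero $E_\zeta$-expectation. Therefore
$$
T_{i,m}=\sum_{\mathcal W}A_d(U)[D_{l_1},\dots,D_{l_d}],
$$
which does not involve $\sigma$. This proves the assertion for Theorem 3.2 and Corollary 3.1.

For Theorem 3.1, let $T^h_{i,m}$ be the harmonic statistic for $h(x,z)=|F_x(z)|^2$, with $\kappa=K+1$. Define, before truncation,
$$
\hat\sigma^2=\frac1{knM}\sum_{i,m}\{|y_i(s_m)|^2-T^h_{i,m}\}.
$$
By Lemma A.2(i) and (iii),
$$
E(\hat\sigma^2-\sigma^2)^2\le CM^{-2\alpha(K+1)}+C(\log M)^2/(nM)=o(1/n).
$$
Since $\hat\sigma$ is bounded, also $\|\hat\sigma-\sigma\|_4\to0$. By (13), using $\hat\sigma$ changes the efficient estimator by $o(n^{-1/2})$ in $L^2$. The Lipschitz bound also preserves consistency of the sample covariance. ∎

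*Proof of (ii).* For the upper bound, use the family of Lemma A.1 with $K=1$ and $\kappa=2$. At any one grid point, estimate $\sigma^2$ by the average over subjects of $|D_0|^2/\{k(1+v_1)\}$. This has bias $O(M^{-2\alpha})$ and variance $O(1/n)$. Lemma A.2 and (13) give risk $O(n^{-1}+M^{-4\alpha})$ at every grid point, and hence for the grid average.

For the lower bound, choose $x$, a component $g_*$ of $g=F_x^{-1}$, and $u\in F_x(\operatorname{int}\Phi)$ at which the Laplacian of $g_*$ is nonzero. Fix $\epsilon'>0$ and an integer $Q\ge2$ with $2Q\min(\alpha,\epsilon')>1$. Put $a=c_0\min(M^{-\alpha},n^{-\epsilon'})$.

Let the vectors $\xi_{i,j}\in\mathbb R^p$ be independent, with independent coordinates drawn from the $Q$-point Gauss–Hermite law. This law has finite support and matches the first $2Q-1$ standard normal moments. Compare
$$
\begin{aligned}
H_0:&\quad \phi_i\equiv g(u), && \sigma^2=\sigma_0^2:=\underline\sigma^2+a^2,\\
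H_1:&\quad \phi_i=\sum_{j=0}^Mg(u+a\xi_{i,j})\,\omega_j, && \sigma^2=\underline\sigma^2 .
\end{aligned}
$$
Both are admissible for small $c_0$ and large $n$, by (8). Under each, $\beta$ is constant in $s$. By Taylor's formula and the choice of $u$, the two values of $\beta$ differ by at least $ca^2$.

Under either hypothesis, the $pnM$ response coordinates are independent. Let $W$ be one of them, centered at the corresponding coordinate of $u$ and divided by $\sigma_0$. Under $H_0$ it is standard normal. Under $H_1$, Mehler's formula gives
$$
E\,\mathrm{He}_j(W)=(a/\sigma_0)^jE\,\mathrm{He}_j(\xi),
$$
where $\xi$ has the Gauss–Hermite law. This vanishes for $1\le j<2Q$. Cramér's inequality, $|\mathrm{He}_j(t)|\le C(j!)^{1/2}e^{t^2/4}$, shows that the chi-square divergence for one coordinate is
$$
\sum_{j\ge2Q}\{E\,\mathrm{He}_j(W)\}^2/j!\le Ca^{4Q}.
$$
Since $nMa^{4Q}\to0$, the total variation distance between the two data laws tends to zero. The two-point bound shows that both risks are at least $c\min(M^{-4\alpha},n^{-4\epsilon'})$. They are also at least $c/n$, as in Section A.3.

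Taking $\epsilon'=\alpha\epsilon$ gives the stated rate. Taking $\epsilon'=1/8$ shows that a risk of order $1/n$ forces $n=O(M^{4\alpha})$. ∎
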